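# Beyond Coalition Weights: The Width of Least Squares Losses for Shapley Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value and the pairwise Shapley Interaction Index (SII) solve weighted least squares (WLS) problems in which every squared term involves one coalition. Fumagalli et al. (2024) built KernelSHAP-IQ on this fact and left open whether better weights extend it to higher orders. We show that no weights do, and we determine what is needed instead. Call a loss of *width* $q$ if each squared term combines at most $q$ coalitions. For fixed order $k\ge3$ and sufficiently many players, the least width at which the iterative regression of KernelSHAP-IQ returns the SII lies between $2^{k/2}$ and $\frac32 2^{k/2}$. It is exactly three for $k=3$ and four for $k=4$. Below $2^{k/2}$, the approximation induced by the SII misses the optimal loss by a factor $\Omega(n)$ on some game with $n$ players. If all orders are fitted jointly, the least width that makes this approximation optimal lies between $2^{k-2}$ and $2^k$.

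## 1. Introduction

The Shapley value (SV) (Shapley, 1953) attributes the prediction of a model to individual features, and the Shapley Interaction Index (SII) (Grabisch & Roubens, 1999) extends it to groups. The $k$-Shapley values ($k$-SII) (Bordt & von Luxburg, 2023) assemble the SII of orders up to $k$ into an explanation. This explanation induces a $k$-additive approximation $\hat\nu_k$ of the underlying game $\nu$.

For $k=1$, the approximation is optimal for a weighted least squares (WLS) loss (Charnes et al., 1988), which is the basis of KernelSHAP (Lundberg & Lee, 2017). Fumagalli et al. (2024) proved that the step from $\hat\nu_1$ to $\hat\nu_2$ is optimal as well. For $k\ge3$, their weights give the wrong coefficients to the smallest and largest coalitions. Their algorithm KernelSHAP-IQ therefore treats these coalitions outside the regression, and they suggest that other weights might repair the defect.

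The defect does not come from the weights. With 14 players, there is a game for which passing from $\hat\nu_2$ to $\hat\nu_3$ at least triples the error *on every coalition*. A loss that prefers $\hat\nu_3$ must therefore compare the errors of several coalitions with each other. We ask how many coalitions one squared term has to combine, and call this number the *width* of the loss.

**Contribution.** We determine the necessary width at every order, up to an absolute constant factor.

1. **Failure of coalition weights:** For every $k\ge3$, one explicit game rules out all weights (Proposition 3.1).
2. **Iterative approximations need width $\Theta(2^{k/2})$:** We extend the pairwise representation to every order with width below $\frac32 2^{k/2}$ (Theorem 3.2). No loss of width below $2^{k/2}$ achieves this, even approximately or in a limit (Theorem 3.3).
3. **Joint approximations need width $\Theta(2^k)$:** Making $\hat\nu_k$ the best of *all* $k$-additive games requires width $2^{k-2}$, and $2^k$ suffices (Theorem 3.5).

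**Related Work.** The closest result is Theorem 3.7 of Fumagalli et al. (2024), which is the case $k=2$ of our construction. Their Conjecture 3.9 adds a correction outside the regression, and we neither use nor contradict it. Fumagalli et al. (2023) had considered a WLS form of the SII unlikely, and Muschalik et al. (2024) measured the fit of $\hat\nu_k$ empirically.

Least squares fits of width one yield Banzhaf interactions (Grabisch et al., 2000; Marichal & Mathonet, 2011) and the Faithful Shapley Interaction Index (Tsai et al., 2023). The latter fit preserves the SV (Fumagalli et al., 2026). Thies et al. (2026) estimate an SII of order $k$ consistently by combining separate regressions on $2^{k-1}$ sub-games, which does not characterize $\hat\nu_k$ as an optimum. Uribarri & Matakos (2026) bound the number of evaluations needed for exact interactions of low-order games. We know of no earlier bound on the width of a loss for the SII.

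Width is the *factor width* (Boman et al., 2005) of the weight matrix. Counting observations per loss term is also the theme of multi-observation elicitation (Casalaina-Martin et al., 2017). Our proofs use harmonic polynomials (Filmus & Mossel, 2019), the support bound for null designs (Frankl & Pach, 1983), and the counting bound for 2-bases (see Ellis & Sudakov, 2011).

## 2. From Shapley Interactions to Least Squares Losses

**Notations.** The players are $N=\{1,\dots,n\}$, and $r,s,t$ are the sizes of $R,S,T\subseteq N$. A *game* is a set function with $\nu(\emptyset)=0$. The *reflection* of a set function $e$ is $\bar e(T):=e(N\setminus T)$. Congruences are modulo 2.

### 2.1. $k$-Additive Approximations via SII

With the discrete derivative $\Delta_S\nu(T):=\sum_{R\subseteq S}(-1)^{s-r}\nu(T\cup R)$, the SII is
$$\phi^{\mathrm{SII}}(S):=\sum_{T\subseteq N\setminus S}w_s(t)\,\Delta_S\nu(T),\qquad w_s(t):=\frac{t!\,(n-s-t)!}{(n-s+1)!}.$$
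The vector $\phi_k^{\mathrm{SII}}$ collects the values with $s=k$. A game is *$k$-additive* if its discrete derivatives of order above $k$ vanish.

Let $B_r$ be the Bernoulli numbers, with $B_1=-\frac12$. The design matrix of KernelSHAP-IQ has one column for each $S$ of size $k$, with entries
$$(\mathbf X_k)_{TS}:=\sum_{\emptyset\ne R\subseteq S\cap T}B_{k-r}.$$
By Proposition 3.2 of Fumagalli et al. (2024), the approximation induced by $k$-SII is
$$\hat\nu_0=0,\qquad \hat\nu_k=\hat\nu_{k-1}+\mathbf X_k\phi_k^{\mathrm{SII}}.$$

### 2.2. Losses of Bounded Width

**Definition 2.1 (Width).** A *row* is a real vector $u$ indexed by the non-empty coalitions, and $\langle u,e\rangle:=\sum_Tu_Te(T)$. A *loss* is a finite sum $\mathcal L(e)=\sum_u\langle u,e\rangle^2$. It has *width* $q$ if each of its rows has at most $q$ non-zero entries.

WLS losses are the losses of width one. Rows may depend arbitrarily on $n$ and $k$, and need not treat players symmetrically. We consider two regression problems.

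- The **iterative problem** is that of KernelSHAP-IQ,
$$\phi^*=\arg\min_\phi\ \mathcal L(\nu-\hat\nu_{k-1}-\mathbf X_k\phi).\tag{1}$$
 Its model space $\mathcal M$ is the range of $\mathbf X_k$.
- The **joint problem** minimizes $\mathcal L(\nu-p)$ over the model space $\mathcal M$ of all $k$-additive games $p$.

We always require $\mathcal L(p)>0$ for $0\ne p\in\mathcal M$, so that the solution is unique.

**Definition 2.2 (Approximation Factor).** The factor $\kappa(\mathcal L)$ is the least $\kappa\ge1$ such that
$$\mathcal L(\nu-\hat\nu_k)\le\kappa\,\mathcal L(\nu-\hat\nu_k-p)\quad\text{for all games $\nu$ and all }p\in\mathcal M,$$
and is $\infty$ if there is none. The *optimal width* is the least $q$ for which the infimum of $\kappa(\mathcal L)$ over losses of width $q$ equals one. We write $\kappa^{\mathrm{it}},q^{\mathrm{it}}$ for the iterative problem and $\kappa^{\mathrm{jt}},q^{\mathrm{jt}}$ for the joint problem.

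The infimum accommodates weights that tend to infinity, as in KernelSHAP.

## 3. Optimal Width for Shapley Interactions

We first rule out width one and then treat the two problems in turn. Appendix A contains the proofs.

### 3.1. Coalition Weights Fail Beyond Pairs

**Proposition 3.1 (Pointwise Deterioration).** *Let $k\ge3$ and $n\ge2k+2$. There is a game with values in $\{0,\pm1\}$ and $\phi_k^{\mathrm{SII}}\neq0$ such that*
$$|\nu(T)-\hat\nu_k(T)|\ \ge\ \frac{n-2k+1}{3}\,|\nu(T)-\hat\nu_{k-1}(T)|\quad\text{for all }T\subseteq N.$$
*For all weights that depend only on the coalition size, the solution of (1) is $\tau\phi_k^{\mathrm{SII}}$ with $\tau\le3/(n-2k+4)\le\frac12$.*

For $n\ge2k+3$, the first claim shows that no weighting makes $\hat\nu_k$ optimal, even one chosen after seeing the game. The second claim shows that size-dependent weights miss at least half of every non-zero interaction of order $k$ in this game.

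### 3.2. Optimal Iterative Approximations

An interaction of order $k$ is defined through derivatives that combine $2^k$ coalitions. About the square root of this number suffices for (1).

Split each set $C$ of size $k-1$ into parts $C_1,C_2$ of sizes $c_1=\lceil\frac{k-1}2\rceil$ and $c_2=\lfloor\frac{k-1}2\rfloor$. Define
$$\beta_C(e):=\sum_{R\subseteq C_2}(-1)^r2^{c_2-r}e(C_1\cup R)-(-1)^k\sum_{R\subseteq C_1}(-1)^r2^{c_1-r}e(C_2\cup R).$$
This expression involves $2^{c_1}+2^{c_2}-1<\frac32 2^{k/2}$ coalitions.

**Theorem 3.2 (Iterative Representation).** *Let $k\ge2$, $n\ge2k$, and*
$$\mathcal L_\mu(e):=\sum_{T:\,k\le t\le n-k}\binom{n-2k}{t-k}^{-1}e(T)^2+\mu\sum_{|C|=k-1}\left[\beta_C(e)^2+\beta_C(\bar e)^2\right].$$
*As $\mu\to\infty$, we have $\kappa^{\mathrm{it}}(\mathcal L_\mu)\to1$, and the solution of (1) tends to $\phi_k^{\mathrm{SII}}$ for every game. For $k=4$, the same holds with the rows $\beta_C(e):=e(C)-\sum_{i\in C}e(C\setminus\{i\})$ of width four.*

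The first sum has the weights of KernelSHAP-IQ. Only the coalitions that receive an infinite weight there are treated differently. For $k=2$, the penalty reduces to $e(\{i\})^2+e(N\setminus\{i\})^2$ up to scaling, which recovers the pairwise theorem. For $k=3$, it consists of the squares of $e(\{i,j\})-e(\{i\})-e(\{j\})$ and of their reflections.

Our main result shows that this construction cannot be improved by more than a factor $\frac32$.

**Theorem 3.3 (Iterative Lower Bound).** *For every $k\ge3$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $q<2^{k/2}$.*

1. *Every loss of width $q$ has $\kappa^{\mathrm{it}}(\mathcal L)\ge cn$.*
2. *There is no sequence of losses of width $q$ along which the solution of (1) tends to $\phi_k^{\mathrm{SII}}$ for every game.*

The second claim covers every hierarchy of infinite weights. The proof constructs a family of games that $\nu\mapsto\hat\nu_k$ amplifies, as measured by any sparse row. A row escapes this amplification only if it annihilates the monomials of degrees $k-2,k-4,\dots$, and this forces it to contain $2^{k/2}$ coalitions.

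**Corollary 3.4.** *For $k\ge3$ and $n\ge n_0(k)$, we have $2^{k/2}\le q^{\mathrm{it}}<\frac32 2^{k/2}$. For small orders, the values are those of Table 1.*

*Table 1. Optimal width of the iterative problem for large $n$.*

| Order $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $q^{\mathrm{it}}$ | 1 | 3 | 4 | 6 or 7 | 8 to 11 |

### 3.3. Optimal Joint Approximations

The iterative problem is given the lower orders. If one loss has to determine all orders, the saving disappears.

**Theorem 3.5 (Joint Problem).** *Let $k\ge3$.*

1. *For $n\ge k$, there are losses $\mathcal L_\mu$ of width $2^k$ with $\kappa^{\mathrm{jt}}(\mathcal L_\mu)\to1$ whose minimizers tend to $\hat\nu_k$.*
2. *There are $c>0$ and $n_0$, depending only on $k$, such that for $n\ge n_0$ every loss of width $q<2^{k-2}$ has $\kappa^{\mathrm{jt}}(\mathcal L)\ge c\log n$.*

*In particular, $2^{k-2}\le q^{\mathrm{jt}}\le2^k$ for large $n$.*

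The first claim follows quickly by penalizing discrete derivatives, and the second shows that this is essentially the best possible. Order $k$ requires more weight on small coalitions than order $k-2$ tolerates, and rows of small width cannot weight the two orders separately.

## 4. Limitations

Our bounds leave a factor $\frac32$ open in the iterative problem and a factor four in the joint problem. The lower bounds concern fixed $k$, and their proofs need $n$ to be doubly exponential in $k$. Only Proposition 3.1 gives a lower bound for few players. For the joint problem, we bound the approximation factor but do not exclude arbitrary limits of minimizers. All results concern the full objective over the two stated model spaces. We make no claim about accuracy under sampling.

## 5. Conclusion and Future Work

Pairs are the last order at which the regression of KernelSHAP-IQ returns the SII through coalition weights alone. At order $k$, its squared terms must combine $\Theta(2^{k/2})$ coalitions, and this suffices. A joint fit needs $\Theta(2^k)$, so fitting the orders one at a time saves a square root. It remains to find the exact widths, and to test the loss of Theorem 3.2 as an objective for sampled or amortized estimators.

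## A. Proofs

Section A.1 collects identities for the SII, and Section A.4 develops the tools for both lower bounds. The other sections follow the order of the main text.

### A.1. Polynomial Identities

We identify a set function with its multilinear extension in $x_1,\dots,x_n$, and write $x_S:=\prod_{i\in S}x_i$. Thus $\bar f(x)=f(\mathbf 1-x)$. We say that $f$ has *parity $k$* if $\bar f=(-1)^kf$. A vector $\phi$ indexed by the $k$-sets is identified with $\sum_S\phi(S)x_S$. Put
$$D:=\sum_i\partial_i,\qquad \mathcal Af(x):=\int_0^1f(x+y\mathbf 1)\,dy,\qquad \mathcal B:=\sum_{r\ge0}\frac{B_r}{r!}D^r.$$
By Taylor's formula, $\mathcal A=(\exp D-1)/D$, so $\mathcal B=\mathcal A^{-1}$. Recall that $B_r\ne0$ exactly if $r$ is even or $r=1$.

Part (a) of the next lemma is known (Grabisch et al., 2000).

**Lemma A.1.**

(a) *The coefficient of $x_S$ in $\mathcal Af$ is the SII of $f$ at $S$. Moreover, $\mathbf X_k\phi=\mathcal B\phi-(\mathcal B\phi)(0)$.*

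(b) *Every residual $z=\nu-\hat\nu_k$ has zero SII of orders $1,\dots,k$, and $\partial_Rz(\mathbf 1)=\partial_Rz(0)$ for $r<k$.*

(c) *For $k\ge2$, the game $\mathbf X_k\phi$ has parity $k$.*

*Proof.* (a) The coefficient is $\int_0^1\partial_Sf(y\mathbf 1)\,dy=\sum_{T\subseteq N\setminus S}\Delta_Sf(T)\int_0^1y^t(1-y)^{n-s-t}dy$, and the last integral is $w_s(t)$. Also $\mathcal Bx_S=\sum_{R\subseteq S}B_{s-r}x_R$.

(b) By (a), $\mathcal A\hat\nu_k$ equals $\sum_{l=1}^k\phi_l^{\mathrm{SII}}$ up to a constant. Hence $\mathcal Az$ has no terms of degrees $1,\dots,k$. It follows that $z(x+\mathbf 1)-z(x)=D\mathcal Az(x)$ has no terms of degree below $k$.

(c) We have $\mathcal A\bar f(x)=\mathcal Af(-x)$, so $\mathcal B\phi$ has parity $k$. The constant $(\mathcal B\phi)(0)=B_k\sum_S\phi(S)$ vanishes for odd $k\ge3$. ∎

Let $\mathcal H_j$ be the list of polynomials $h=\prod_{i=1}^j(x_{a_i}-x_{b_i})$, with one entry for each tuple of $2j$ distinct players. In particular, $\mathcal H_0=\{1\}$. We use two facts from Filmus & Mossel (2019, Theorem 3.6 and Lemma 3.7), for $n\ge2k$.

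- **(H1)** A homogeneous multilinear $\phi$ of degree $k$ satisfies $D\phi=0$ if and only if it lies in the span of $\mathcal H_k$.
- **(H2)** The vectors $\psi_h:=(h(S))_{s=k}$, for $h\in\mathcal H_0\cup\dots\cup\mathcal H_k$, span $\mathbb R^{\binom nk}$.

Given $h\in\mathcal H_j$, let $\sigma_i$ be the elementary symmetric polynomial of degree $i$ in the other $n-2j$ variables. Then $\psi_h=h\sigma_{k-j}$. Since $D(hf)=hDf$, we obtain for $1\le j\le k$
$$\mathbf X_k\psi_h=h\sum_{i=0}^{k-j}B_{k-j-i}\binom{n-2j-i}{k-j-i}\sigma_i.\tag{2}$$

For $g:\{0,\dots,n\}\to\mathbb R$, let $hg$ denote $T\mapsto h(T)g(t)$, and put $\delta g(t):=g(t+1)-g(t)$.

**Lemma A.2.** *Let $h\in\mathcal H_j$ and $j\le k\le n/2$.*

(a) *The SII of $hg$ vanishes at orders below $j$. At order $l$ with $j\le l\le k$, it equals $\gamma_lh\sigma_{l-j}$, where*
$$\gamma_j=\frac{\sum_{t=j}^{n-j}g(t)}{n-2j+1},\qquad \gamma_l=\frac{\delta^{l-j-1}g(n-l+1)-\delta^{l-j-1}g(j)}{n-j-l+1}\quad(l>j).$$

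(b) *If $j=k$, the SII of every set function $f$ satisfies*
$$\sum_{s=k}h(S)\phi^{\mathrm{SII}}(S)=\frac1{n-2k+1}\sum_{T:\,k\le t\le n-k}\binom{n-2k}{t-k}^{-1}h(T)f(T).$$

*Proof.* (a) We have $hg=h\cdot\tilde g$, where $\tilde g$ is the symmetric function of the other players with value $g(j+i)$ on sets of size $i$. Hence $\mathcal A(hg)=h\mathcal A\tilde g$. Each SII of order $i$ of $\tilde g$ is the mean of $\delta^ig(t)$ over $j\le t\le n-j-i$. For $i\ge1$, this mean telescopes.

(b) The left side is $\int_0^1\prod_i(\partial_{a_i}-\partial_{b_i})f(y\mathbf 1)\,dy$. Let $f$ be the indicator of $T$. The integrand is zero if $h(T)=0$, and is $h(T)y^{t-k}(1-y)^{n-t-k}$ otherwise. Integration and linearity give the claim. ∎

### A.2. Proof of Proposition 3.1

Take $h\in\mathcal H_{k-2}$ and $\nu=hg$, where
$$g(k-2)=g(n-k+2)=-1,\qquad g(k-1)=g(n-k+1)=1,$$
and $g=0$ elsewhere. This is a game because $k\ge3$. Put $d:=n-2k+4\ge6$.

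Lemma A.2(a) gives $\gamma_{k-2}=\gamma_{k-1}=0$ and $\gamma_k=-4/(d-1)$. Thus $\hat\nu_{k-1}=0$. With $i:=t-k+2$, equation (2) gives
$$\hat\nu_k(T)=h(T)\left(-\frac d3+\frac{2i(d-i)}{d-1}\right).$$
For $i\in\{0,d\}$, we have $\nu=-h$ and $\hat\nu_k=-\frac d3h$. For $i\in\{1,d-1\}$, we have $\nu=h$ and $\hat\nu_k=-\frac{d-6}3h$. In both cases $\nu-\hat\nu_k=\frac{d-3}3h$. Elsewhere $\nu=0$, so the first claim follows.

For size-dependent weights $W_t$, the unique solution inherits the symmetries of $\nu$. It is antisymmetric in each pair of $h$ and symmetric in the other players. It is therefore a multiple of $h\sigma_2$, say $\tau\phi_k^{\mathrm{SII}}$, and
$$\tau=\frac{\sum_TW_t\,\nu(T)\hat\nu_k(T)}{\sum_TW_t\,\hat\nu_k(T)^2}.$$
The values above show that $\nu\hat\nu_k\le\frac3d\hat\nu_k^2$ on every coalition. Hence $\tau\le3/d$. ∎

### A.3. Proof of Theorem 3.2

We first give a criterion that also serves for the joint problem.

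**Lemma A.3.** *Let $\mathcal L_0,\dots,\mathcal L_d$ be positive semidefinite quadratic forms with bilinear forms $\langle\cdot,\cdot\rangle_l$, and let*
$$\mathcal M_l:=\{p\in\mathcal M:\mathcal L_i(p)=0\text{ for all }i>l\}.$$
*Suppose that $\mathcal M_{-1}=\{0\}$, and that $\langle p,z\rangle_l=0$ for all $l$, all $p\in\mathcal M_l$ and all residuals $z=\nu-\hat\nu_k$. Then $\mathcal L_\mu:=\sum_l\mu^l\mathcal L_l$ satisfies $\kappa(\mathcal L_\mu)\to1$, and the minimizer $p^*\in\mathcal M$ of $\mathcal L_\mu(z-p)$ tends to zero.*

*Proof.* Choose complements $\mathcal M_l=\mathcal M_{l-1}\oplus\mathcal C_l$, and write $p=\sum_lp_l$ accordingly. The form $\mathcal L_l$ is definite on $\mathcal C_l$ and vanishes on $\mathcal C_i$ for $i<l$. Hence
$$\|p_l\|=O\Big(\mathcal L_l(p)^{1/2}+\sum_{i>l}\|p_i\|\Big).$$
For $\mu\ge1$, downward induction gives $\|p_l\|=O(\mu^{-l/2}\mathcal L_\mu(p)^{1/2})$. By the hypothesis and the Cauchy–Schwarz inequality,
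$$\langle p,z\rangle_\mu=\sum_{l<i}\mu^l\langle p_i,z\rangle_l=O(\mu^{-1/2})\,\mathcal L_\mu(p)^{1/2}\mathcal L_\mu(z)^{1/2}.$$
Thus $\mathcal L_\mu(z-p)\ge(1-O(1/\mu))\mathcal L_\mu(z)$, uniformly in $z$ and $p$.

For the minimizer, divide the normal equations for $p'\in\mathcal C_l$ by $\mu^l$. They converge to the equations $\langle p^*,p'\rangle_l=0$. This limiting system is block triangular and non-singular, so $p^*\to0$. ∎

Write the loss of Theorem 3.2 as $\mathcal L_0+\mu\mathcal L_1$. Let $\xi\in\mathbb R^n$ be $1$ on $C_1$, $-1$ on $C_2$, and $0$ elsewhere. An affine function satisfies $f(-1)=2f(0)-f(1)$, so $\beta_C(e)=e(\xi)-(-1)^ke(-\xi)$. Consequently,
$$\beta_C(e)=\sum_{R\subseteq C,\ r\equiv k-1}\alpha_R\,\partial_Re(0)\quad\text{with }\alpha_C\ne0.\tag{3}$$
We use only this property of $\beta_C$.

**The penalty.** Let $z$ be a residual and $p=\mathbf X_k\phi$. By Lemma A.1(b), $\partial_R\bar z(0)=(-1)^r\partial_Rz(0)$ for $r<k$. Hence $\beta_C(\bar z)=(-1)^{k-1}\beta_C(z)$. By Lemma A.1(c), $\beta_C(\bar p)=(-1)^k\beta_C(p)$. The two terms of each $C$ therefore cancel, and $\langle p,z\rangle_1=0$.

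**The remaining terms.** For $R\subsetneq C$ in (3), we have $B_{k-r}=0$, so $\partial_Rp(0)=0$. Hence
$$\beta_C(p)=-\frac{\alpha_C}2\sum_{i\notin C}\phi(C\cup\{i\}).$$
If $\mathcal L_1(p)=0$, then $D\phi=0$, and $p=\phi$ lies in the span of $\mathcal H_k$ by (H1). Lemmas A.2(b) and A.1(b) give $\langle p,z\rangle_0=0$. Such a $p$ vanishes unless $k\le t\le n-k$, so $\mathcal L_0(p)=0$ forces $p=0$. Lemma A.3 now applies.

**The case $k=4$.** We have
$$e(C)-\sum_{i\in C}e(C\setminus\{i\})+2e(\emptyset)=\partial_Ce(0)-\sum_{i\in C}\partial_ie(0),$$
which has the form (3). The term $2e(\emptyset)$ and its reflection can be dropped, because $z$ and $p$ vanish at $\emptyset$ and $N$. ∎

### A.4. Sparse Rows

In the lower bounds, $k\ge3$ is fixed, $q<2^k$, and $n$ is large. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $k$. The *moments* of a row $u$ are $m_R:=\sum_{T\supseteq R}u_T$.

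**Folding.** Let $u$ have at most $q$ coalitions in its support. Group the players into at most $2^q$ *blocks* according to the coalitions that contain them. The largest block $Z$ has at least $2^{-q}n$ players. For every $T\supseteq Z$, move the coefficient $u_T$ to $N\setminus T$ and multiply it by $(-1)^k$. Discard the empty set.

This does not change $\langle u,e\rangle$ for games $e$ of parity $k$. The resulting *folded* row has at most $q$ coalitions, each a union of blocks other than $Z$. Its moment $m_R$ depends only on the blocks that $R$ meets, and vanishes if $R$ meets $Z$.

If the $a_i$ enumerate $R\subseteq N\setminus Z$ and all $b_i$ lie in $Z$, then $\langle u,h\rangle=m_R$. Hence, for folded $u$ and $1\le j\le k$,
$$Q_j(u):=n^{-j}\sum_{h\in\mathcal H_j}\langle u,h\rangle^2\ \gtrsim\ \sum_{r=j}m_R^2.\tag{4}$$

**Bounded coefficients.** On the rows supported in a fixed family of at most $q$ coalitions, entries and moments are linear forms with coefficients in $\{0,1\}$. The number of such forms is bounded in terms of $q$. This gives the following principle.

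- **(B)** If one such form vanishes whenever certain others do, it is a linear combination of them with bounded coefficients. Its absolute value is then $\lesssim$ the largest of theirs.

**Lemma A.4.** *Let $u$ be folded. Let $A\ne Z$ be a block of size $a\ge k$ that lies in fewer than $2^{k-2}$ coalitions of the support. For every union of blocks $V\supseteq A$ and every $i\in\{k-2,k\}$,*
$$Q_k(u)\gtrsim a^3m_V^2,\qquad Q_i(u)\gtrsim m_V^2\,a^i\prod_{\text{blocks }A'\subseteq V}\min\{1,|A'|/a\}.$$

*Proof.* We start with the argument of Frankl & Pach (1983). Take any row supported within the support of $u$ that has $m_V\ne0$. Choose an inclusion-minimal $R\subseteq V\setminus A$ with $m_{A\cup R}\ne0$. Its players lie in distinct blocks. For every $R'\subseteq R$, inclusion–exclusion shows that the coefficients of the coalitions $T\supseteq A$ with $T\cap R=R'$ sum to $\pm m_{A\cup R}\neq0$. So at least $2^r$ coalitions contain $A$, and $r\le k-3$.

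By (B), the row $u$ itself has $|m_{A\cup R}|\gtrsim|m_V|$ for some $R\subseteq V\setminus A$ of at most $k-3$ players from distinct blocks $A'_1,\dots,A'_r$. Choose one player from each of these blocks and $i-r\ge1$ players from $A$. This gives $\gtrsim a^{i-r}\prod_l|A'_l|$ sets of size $i$, all with moment $m_{A\cup R}$. Both bounds follow from (4). ∎

The next lemma is an uncertainty principle, proved by the usual induction on variables. Let $\operatorname{mon}(G)$ be the family of sets $T$ such that $x_T$ occurs in $G$.

**Lemma A.5.** *Let $G$ be multilinear in the variables of $S$, with $S\in\operatorname{mon}(G)$. Every $R\subseteq S$ equals $T\cap T'$ for some $T\in\operatorname{mon}(G)$ and $T'\in\operatorname{mon}(\bar G)$.*

*Proof.* The case $S=\emptyset$ is trivial. Otherwise pick $i\in S$. If $i\in R$, apply induction to $\partial_iG$, whose reflection is $-\partial_i\bar G$, and add $i$ to both sets.

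Let $i\notin R$. One of $G|_{x_i=0}$ and $G|_{x_i=1}$ contains $x_{S\setminus\{i\}}$, since their difference does. After exchanging $G$ and $\bar G$ if necessary, the first one does. Induction gives $T\in\operatorname{mon}(G)$ with $i\notin T$, and $T'\in\operatorname{mon}(\bar G|_{x_i=1})$, such that $T\cap T'=R$. One of $T'$ and $T'\cup\{i\}$ lies in $\operatorname{mon}(\bar G)$, and both meet $T$ in $R$. ∎

Let $J:=\{r:1\le r\le k-2,\ r\equiv k\}$.

**Lemma A.6.** *Let $u$ have at most $q<2^{k/2}$ coalitions, and put $M:=\max_{r\in J}|m_R|$. Then $|u_T|\lesssim M$ whenever $t\ge k-1$.*

*Proof.* By (B), it suffices to exclude that $M=0$ while $u_T\ne0$ for some $t\ge k-1$. A maximal such $T$ has $m_T\ne0$. We may therefore choose $S$ inclusion-minimal with $s\ge k-1$ and $m_S\ne0$. With $\chi_R:=\prod_{i\in R}(2x_i-1)$, define
$$G:=\sum_Tu_T\,2^{|T\cap S|}x_{T\cap S}=\sum_{R\subseteq S}m_R\chi_R.$$
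If $k$ is even, subtract the constant $m_\emptyset$ from $G$. Then $G$ is $m_S\chi_S$ plus a combination of $\chi_R$ with $r\le k-3$ and $r\equiv k-1$. It has at most $q$ non-constant monomials, and at most $q$ monomials in total if $k$ is odd. Note that $\bar\chi_R=(-1)^r\chi_R$.

*Case $s\equiv k-1$.* Here $\bar G=\pm G$. By Lemma A.5, every proper subset of $S$ is the intersection of two distinct members of $\operatorname{mon}(G)$, since we can replace $T'$ by $S$ if $T=T'$. Hence
$$\binom{|\operatorname{mon}(G)|}2\ge2^{k-1}-1.$$
For odd $k$, this gives $q(q-1)\ge2^k-2$, so $q^2\ge2^k$. For even $k$, it gives $q(q+1)\ge2^k-2$, which fails for $q\le2^{k/2}-1$. Both contradict $q<2^{k/2}$.

*Case $s\equiv k$.* Here $s\ge k$, and $G$ contains every monomial of degree at least $s-2\ge1$. So $q\ge1+k+\binom k2$, which exceeds $2^{k/2}$ for $k\le13$.

For $k\ge14$, we apply a standard random restriction to the identity $G+(-1)^s\bar G=2m_S\chi_S$. Independently for each $i\in S$, choose uniformly one of the operations $x_i\mapsto0$, $x_i\mapsto1$ and $\partial_i$. The right side never becomes zero. Each of the factors $1$, $x_i$ and $1-x_i$ is annihilated by exactly one operation. Thus each of the at most $2(q+1)$ products on the left survives with probability $(2/3)^s$. Hence $q\ge\frac12(3/2)^k-1$, which exceeds $2^{k/2}$ for $k\ge14$. ∎

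Finally, if $\hat\nu_k\in\mathcal M$ and $\kappa(\mathcal L)<\infty$, we may take $p=-\hat\nu_k$ in Definition 2.2. This gives
$$\mathcal L(\hat\nu_k)\le2\mathcal L(\nu)+2\mathcal L(\nu-\hat\nu_k)\le4\kappa(\mathcal L)\,\mathcal L(\nu).\tag{5}$$

### A.5. Proof of Theorem 3.3

The proof has three steps:

- construct test games $\nu_h$ whose approximation is $\mathbf X_k\psi_h$;
- show that every sparse row measures the approximations as much larger than the games;
- sum over the rows of the loss.

**Test games.** For $0\le j\le k$, put
$$g_j(k)=-g_j(k-1)=\tfrac12(n-j-k+1),\qquad g_j(n-t)=(-1)^{k-j}g_j(t),$$
and let $g_j$ vanish outside $\{k-1,k,n-k,n-k+1\}$. For $h\in\mathcal H_j$, the game $\nu_h:=hg_j$ has parity $k$. Lemma A.2(a) gives $\gamma_l=0$ for $l<k$ and $\gamma_k=1$. Hence its approximations of orders $k-1$ and $k$ are $0$ and $\mathbf X_k\psi_h$.

Below, $h$ ranges over $\mathcal H_0\cup\dots\cup\mathcal H_k$. Set $\omega_h:=1/n$ on $\mathcal H_k$, and $\omega_h:=1$ otherwise.

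**One row.** We claim that every row with at most $q$ coalitions satisfies
$$\sum_h\omega_h\langle u,\nu_h\rangle^2\lesssim\frac1n\sum_h\omega_h\langle u,\mathbf X_k\psi_h\rangle^2.\tag{6}$$
All games in (6) have parity $k$, so we may fold $u$. Its coalitions then have size below $n-k$. We may assume that one of them has size $k-1$ or $k$, since otherwise the left side is zero. Let $M$ be as in Lemma A.6.

That lemma gives $|\langle u,\nu_h\rangle|\lesssim nM$. A coalition of size at most $k$ has $h(T)\ne0$ for only $O(n^j)$ of the $h\in\mathcal H_j$. So the left side of (6) is $\lesssim n^{k+1}M^2$. It remains to show that the sum on the right is $\gtrsim n^{k+2}M^2$.

Call a block *large* if it has at least $\theta n$ players. The constant $\theta=\theta(k)\in(0,1)$ is chosen in Case 2.

*Case 1: some $S$ that meets a large block $A$ has $|m_S|>\theta M$.* Then $A\ne Z$. The coalition of size at most $k$ does not contain $A$, so at most $q-1<2^{k-2}$ coalitions do. Apply Lemma A.4 to the union of the blocks that $S$ meets. It gives $Q_k(u)\gtrsim n^3M^2$. Since $\mathbf X_k\psi_h=h$ on $\mathcal H_k$, these $h$ contribute $n^{k-1}Q_k(u)\gtrsim n^{k+2}M^2$.

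*Case 2: every $S$ that meets a large block has $|m_S|\le\theta M$.* Choose $R$ of size $j\in J$ with $|m_R|=M$. There are $\gtrsim n^j$ entries $h\in\mathcal H_j$ whose $a_i$ enumerate $R$ and whose $b_i$ lie in $Z$. For each of them, (2) gives
$$\langle u,\mathbf X_k\psi_h\rangle=\sum_{S\supseteq R,\ s\le k}B_{k-s}\binom{n-j-s}{k-s}m_S.$$
The term $S=R$ has absolute value $\gtrsim n^{k-j}M$, because $k-j$ is even.

Consider a size $s>j$ with $B_{k-s}\ne0$. Then $s\in J\cup\{k-1,k\}$, so $|m_S|\lesssim M$ by the definition of $M$ and Lemma A.6. At most $(2^q\theta n)^{s-j}$ sets $S\supseteq R$ of this size avoid all large blocks. The others number at most $n^{s-j}$ and have $|m_S|\le\theta M$. Hence all terms with $S\ne R$ sum to $O(\theta n^{k-j}M)$, with a constant independent of $\theta$.

For small $\theta$, the term $S=R$ dominates. These $h$ then contribute $\gtrsim n^jn^{2(k-j)}M^2\ge n^{k+2}M^2$. This proves (6).

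**All rows.** Summing (6) over the rows of $\mathcal L$ gives
$$\sum_h\omega_h\mathcal L(\nu_h)\lesssim\frac1n\sum_h\omega_h\mathcal L(\mathbf X_k\psi_h).\tag{7}$$
The sum on the right is positive. By (5), $\kappa^{\mathrm{it}}(\mathcal L)\gtrsim n$, which is the first claim.

For the second claim, suppose that the solutions $\phi_h^*$ for the games $\nu_h$ tend to $\psi_h$ along a sequence of losses. By (H2), the matrix $\Sigma:=\sum_h\omega_h\psi_h\psi_h^\top$ is positive definite. So eventually $\sum_h\omega_h\phi_h^*\phi_h^{*\top}\succeq\frac12\Sigma$. Also $\mathcal L(\nu_h)\ge\mathcal L(\mathbf X_k\phi_h^*)$, since a least squares fit is an orthogonal projection. Therefore
$$\sum_h\omega_h\mathcal L(\nu_h)\ge\sum_h\omega_h\mathcal L(\mathbf X_k\phi_h^*)\ge\frac12\sum_h\omega_h\mathcal L(\mathbf X_k\psi_h).$$
For large $n$, this contradicts (7). ∎

### A.6. Proof of Theorem 3.5

**Upper bound.** Put $\mathcal L_0:=0$, and for $1\le l\le k$ put
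$$\mathcal L_l(e):=\sum_{s=l}\ \sum_{T\subseteq N\setminus S}w_s(t)\,(\Delta_Se(T))^2.$$
The space $\mathcal M_l$ of Lemma A.3 consists of the $l$-additive games. For such a game $p$ and $s=l\ge1$, the derivative $\Delta_Sp$ is constant. Hence $\langle p,z\rangle_l$ is a combination of the order-$l$ interactions of $z$, which vanish. Lemma A.3 gives the first claim.

**Test games.** Let $q<2^{k-2}$ and $t_0:=k2^q$. For $t_0\le t\le n-t_0$, define
$$g_k(t):=\frac1t+\frac1{n-t},\qquad g_{k-2}(t):=\frac{t(n-t)}n,$$
and let both vanish elsewhere. For $j\in\{k-2,k\}$ and $h\in\mathcal H_j$, the games $h$ and $hg_j$ have parity $k$. By Lemma A.2(a), the order-$k$ approximation of $hg_j$ is $\Gamma_jh$, where $\Gamma_j$ is the mean of $g_j$ over $j\le t\le n-j$. We have
$$\Gamma_k\gtrsim\frac{\log n}n,\qquad \Gamma_{k-2}\gtrsim n.$$

**One row.** Let $\{i,j\}=\{k-2,k\}$, in either order. We claim that every row with at most $q$ coalitions satisfies
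$$n^{-j}\sum_{h\in\mathcal H_j}\langle u,hg_j\rangle^2\lesssim Q_i(u).\tag{8}$$
Fold $u$, and put $\varepsilon:=(i-j)/2\in\{\pm1\}$. For $d\le2^q$, $t\ge1$ and $t+d\le n-|Z|$, we have
$$|\delta^dg_j(t)|\lesssim t^{\varepsilon-d}.\tag{9}$$
For $t\ge t_0$, this follows by differentiating the formulas and using $|Z|\gtrsim n$. For $t<t_0$, the left side is bounded and the right side is bounded below.

List the blocks other than $Z$ as $A_1,\dots,A_b$, in order of increasing size, and write $A_I:=\bigcup_{v\in I}A_v$. For $l\le b$ and $I\subseteq\{1,\dots,l-1\}$, define
$$\nabla_{l,I}f:=\sum_{K\subseteq I}(-1)^{|I\setminus K|}f(A_l\cup A_K),\qquad c_{l,I}:=\sum_{H\subseteq\{l+1,\dots,b\}}(-1)^{|H|}m_{A_l\cup A_I\cup A_H}.$$
The number $c_{l,I}$ is the total coefficient of the coalitions that contain $A_I$ and have $A_l$ as their last block. By Möbius inversion,
$$\langle u,f\rangle=\sum_{l,I}c_{l,I}\nabla_{l,I}f.$$
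This sum has boundedly many terms, so it suffices to prove (8) for each of them.

Fix $l$ and $I$. Put $a:=|A_l|$ and $\pi_K:=\prod_{v\in K}(|A_v|/a)\le1$ for $K\subseteq I$. If $a<k$, all coalitions in $\nabla_{l,I}$ have size below $t_0$, and the term vanishes. Otherwise, Lemma A.4 applies to each moment in $c_{l,I}$ and gives $c_{l,I}^2\,a^i\pi_I\lesssim Q_i(u)$.

Each $h$ has $2^j$ monomials, and each monomial occurs in $O(n^j)$ of the $h$. So (8) follows once we show
$$\sum_{s=j}\big(\nabla_{l,I}(x_Sg_j)\big)^2\lesssim a^i\pi_I.\tag{10}$$
Only sets $S\subseteq A_l\cup A_I$ contribute. Let $K\subseteq I$ index the blocks other than $A_l$ that $S$ meets. For given $K$, there are $\lesssim a^j\pi_K$ such sets. For each of them,
$$\nabla_{l,I}(x_Sg_j)=\sum_{K\subseteq K'\subseteq I}(-1)^{|I\setminus K'|}g_j(a+|A_{K'}|).$$
This iterated difference is a sum of $\prod_{v\in I\setminus K}|A_v|$ values of $\delta^{|I\setminus K|}g_j$ at points between $a$ and $2^qa$. By (9), its absolute value is $\lesssim a^\varepsilon\pi_{I\setminus K}$. So each $K$ contributes $\lesssim a^{j+2\varepsilon}\pi_K\pi_{I\setminus K}^2\le a^i\pi_I$. This proves (10), and with it (8).

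**All rows.** Put $E_j:=n^{-j}\sum_{h\in\mathcal H_j}\mathcal L(h)>0$, and assume that $\kappa:=\kappa^{\mathrm{jt}}(\mathcal L)$ is finite. Summing (8) over the rows and applying (5) gives
$$\Gamma_k^2E_k\lesssim\kappa E_{k-2},\qquad \Gamma_{k-2}^2E_{k-2}\lesssim\kappa E_k.$$
Multiplying the two inequalities yields $\kappa\gtrsim\Gamma_k\Gamma_{k-2}\gtrsim\log n$. ∎
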